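# Worst Case Learning Curves of Support Vector Networks on Linear Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how badly a nonlinear support vector machine (SVM) can generalize when the rule is linear and the $N$ inputs are independent unbiased bits. Let the kernel be a fixed power series in $x\cdot x'/N$ with nonnegative coefficients, containing a linear term and a term of order $z\ge2$. For large $N$ and $m=\alpha N\le N^{z-\delta}$ examples, the error of the hard margin SVM on the worst linear rule decays as $\alpha^{-\Theta(1/\ln\ln\alpha)}$, more slowly than any power of $\alpha$. One explicit rule attains this rate for all such kernels. On that rule, with high probability, an error $N^{-o(1)}$ remains however the coefficients of the kernel expansion are chosen. In particular, a fixed Gaussian kernel does not learn it to error $1/N$ from polynomially many examples.

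---

A learning machine with many parameters is useful only if it pays little for the ones it does not need. Linear rules are the natural test. The perceptron of maximal stability learns any such rule from $m=\alpha N$ examples with mean error at most $1/\alpha$ [1]. A nonlinear support vector machine contains this perceptron, along with a far larger number of superfluous weights.

Dietrich, Opper and Sompolinsky [2] computed the cost of these weights by the replica method. For binary inputs and a teacher with weights $\pm1$, they found that the error of a quadratic or higher order SVM decays like $\alpha^{-2/3}$, and concluded that overfitting on simple rules is weak. Their asymptotic argument uses the density of the teacher's field at the decision boundary. Later scaling and replica analyses of noiseless classification also give power laws [3,4].

The known obstructions leave open whether some power law holds for all linear rules. The polynomial approximation barrier for inner product kernels [5] concerns mean square error, and does not prevent a function of degree one from having the right sign. The lower bounds of [6] use noisy labels and adversarial distributions. Khardon and Servedio [7] showed that maximal margin learning can fail on uniform binary inputs, but with kernels whose degree grows faster than $\sqrt N$.

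In this letter we show that no such power law exists for the inputs and kernels of [2], and we find the law that replaces it, up to the constant in the exponent. The exponent is related to the existence of linear rules that need very large weights [8]. De, Diakonikolas, Feldman and Servedio [9] derived from such rules a barrier of the same form for recovering a halfspace from its Chow parameters. Large weights alone give a small margin, which need not cause any errors. We show that a kernel expansion always carries noise from the irrelevant inputs, and that this noise turns the small margin into errors.

The inputs $x^1,\dots,x^m$ are independent and uniform on $\{-1,1\}^N$. A *linear rule* is $\sigma(x)=\operatorname{sign}(B\cdot x)$, where $B\cdot x$ never vanishes, and $\sigma_\mu=\sigma(x^\mu)$. The error of a real function $f$ is $\epsilon_g(f)=\Pr_x[\sigma(x)f(x)\le0]$. We consider the kernels

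$$K(x,x')=k\Big(\frac{x\cdot x'}N\Big),\qquad k(t)=\sum_{j\ge0}k_jt^j,\qquad k_j\ge0,\quad k(1)=1. \tag{1}$$

They include the quadratic kernel of [2] and the Gaussian kernel $k(t)=e^{\gamma(t-1)}$. A *kernel expansion* is a function

$$f(x)=\omega_0+\sum_{\mu=1}^m\omega_\mu K(x^\mu,x). \tag{2}$$

The SVM minimizes the feature space norm $\|f\|_K$ subject to $\sigma_\mu f(x^\mu)\ge1$. It has the form (2) with $\omega_0=0$ and $\omega_\mu=\sigma_\mu\alpha_\mu$, where the multipliers $\alpha_\mu\ge0$ maximize $\sum_\mu\alpha_\mu-\frac12\|f\|_K^2$. A multiplier is positive only if its constraint is tight, so $\sum_\mu\alpha_\mu=\|f\|_K^2$.

For $a\ge16$ put

$$\psi(a)=\frac{\ln a}{\ln\ln a},\qquad\text{so that}\qquad e^{-\psi(a)}=a^{-1/\ln\ln a}.$$

The function $\psi$ is increasing, and $\psi(a^r)\le r\psi(a)$ for $r\ge1$. Below we construct a linear rule $\sigma^*$ that is determined by $N$ alone and involves at most $\frac1{10}\log_2N$ inputs.

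**Theorem 1.** *Fix $L>1$, an integer $z>L$, and a kernel (1) with $k_1>0$ and $k_z>0$. There are $c,C,N_0>0$ such that, for $N\ge N_0$ and $16N\le m=\alpha N\le N^L$, the SVM has the following properties.*

*(a) For every linear rule, $\mathbb E\,\epsilon_g\le Ce^{-c\psi(\alpha)}$.*

*(b) For the rule $\sigma^*$, $\epsilon_g\ge e^{-C\psi(\alpha)}$ with probability at least $1-N^{-c}$.*

Once $\alpha$ is a power of $N$, no other training algorithm does better.

**Theorem 2.** *Fix $L>1$ and integers $z>L$ and $A\ge1$. There are $c,C,N_0>0$ such that, for $N\ge N_0$ and $m\le N^L$, the following holds with probability at least $1-N^{-c}$. Simultaneously for all kernels (1) with $k_z\ge N^{-A}$, every expansion (2) has error $\epsilon_g\ge e^{-C\psi(N)}$ on $\sigma^*$.*

The kernel and the coefficients in Theorem 2 may be chosen with knowledge of the data and of the teacher. The theorem therefore covers soft margins, all loss functions, and Gaussian kernels with $\gamma$ tuned between an inverse power of $N$ and a multiple of $\ln N$.

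To reach error $N^{-\delta}$, the perceptron needs at most $N^{1+\delta}$ examples. For any fixed $\delta>0$, however small, the quadratic SVM needs $N^{2-o(1)}$ examples, and for a fixed nonpolynomial kernel no power of $N$ suffices. The range of $L$ cannot be extended beyond $z$, because a polynomial SVM of degree $z$ has mean error $O(N^z/m)$ [1].

We begin with some standard facts. Throughout, $N$ is large, and $c,C$ denote positive constants that depend only on the quantities held fixed. A subscript, as in $C_d$, shows the only dependence. An event is *likely* if its probability is at least $1-N^{-c}$.

With $\chi_\rho(x)=\prod_{i\in\rho}x_i$, we have

$$K(x,x')=\sum_\rho\Lambda_{|\rho|}\chi_\rho(x)\chi_\rho(x'),\qquad \|f\|_K^2=\sum_\rho\hat f(\rho)^2/\Lambda_{|\rho|}.$$

Expanding $e^{t\,x\cdot x'}$ shows that $\Lambda_j=\sum_rk_r\,r!\,N^{-r}[t^r]\sinh^jt\,\cosh^{N-j}t$, where $[t^r]$ extracts a Taylor coefficient. Since $\cosh^2-\sinh^2=1$, it follows that $\Lambda_{j+2}\le\Lambda_j$. Also $\sum_j\binom Nj\Lambda_j=1$. Hence, uniformly over the kernels (1),

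$$\Lambda_j\ge k_j\,j!\,N^{-j},\qquad\max_{i\ge j}\Lambda_i\le C_jN^{-j}. \tag{3}$$

A polynomial $g$ of degree $d$ on the cube satisfies the hypercontractive inequality $\|g\|_q\le(q-1)^{d/2}\|g\|_2$ for $q\ge2$ [10].

We take two results from [11]. The first says that the singular values of the $m\times N$ input matrix $X$, for $m\ge N$, are likely to lie within $C\sqrt N$ of $\sqrt m$. The second concerns $m\le D$ independent isotropic vectors $\Phi_\mu\in\mathbb R^D$ of length $\sqrt D$. Their Gram matrix $G_{\mu\nu}=\Phi_\mu\cdot\Phi_\nu/D$ satisfies

$$\mathbb E\|G-I\|\le\frac CD\Big(\ln m\;\mathbb E\max_\mu\sum_{\nu\ne\mu}(\Phi_\mu\cdot\Phi_\nu)^2\Big)^{1/2}$$

whenever the right side is at most one.

Take $\Phi_\mu=(\chi_\rho(x^\mu))_{|\rho|=j}$ and call the resulting matrix $G_j$. By hypercontractivity each inner sum has $L^q$ norm at most $m(2q)^jD$, so the expected maximum is at most $m^{1+1/q}(2q)^jD$. With $q=\ln N$ we obtain, for fixed $j>L$ and $m\le N^L+1$,

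$$\mathbb E\|G_j-I\|\le C\big(mN^{-j}\ln^{j+1}N\big)^{1/2}. \tag{4}$$

In particular $G_j\succeq I/2$ is likely. The kernel matrix of the examples is $\mathbf K=\sum_j\binom Nj\Lambda_jG_j$.

We now construct the teacher. We need a linear rule on $n$ bits for which every polynomial of degree $d$ has a margin smaller than any exponential in $n$. Håstad's rule [8] does this for $d=1$. The bounds of [12] for linear rules at higher degree are only exponential, and would lead to a power law. Our construction uses Hadamard matrices as in [8] and Markov's inequality as in [12].

Let $b\ge2$ be a power of two, and let $H$ be a $b\times b$ matrix of signs with $HH^T=bI$. Put $Z=d+1$ and $R=2^{3d+6}d^2$. A *block of type $(b,d)$* has the variables $a_1,\dots,a_b,a_1',\dots,a_b'$, each equal to half the sum of its own $2Z$ bits. It has one more variable $a_0$, equal to the sum of $2ZR$ further bits divided by $2R$. Thus $a_0$ ranges over the multiples of $1/R$ in $[-Z,Z]$, and the other variables range over the integers in $[-Z,Z]$. The field of the block is

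$$\ell=a_0+\sum_{i=1}^bb^{i-1}\Big(a_i+\sum_{j=1}^bH_{ij}a_j'\Big). \tag{5}$$

**Lemma 1.** *Let $P$ be a polynomial of degree at most $d$ in the bits of a block of type $(b,d)$, with $\max P-\min P\le W$. Then some configuration has $\ell\ne0$ and $P\operatorname{sign}\ell\le C_d\,b^{1-b}W$.*

*Proof.* We may assume $P\operatorname{sign}\ell>0$ wherever $\ell\ne0$. Average $P$ over permutations of the bits within each variable. This gives a polynomial $\bar P$ of degree at most $d$ in the $2b+1$ variables [13]. On the grid of their possible values, $\bar P$ has the same sign property and oscillation at most $W$.

Let $e_0,e_i,e_j'$ be the unit vectors of the variables. The field (5) vanishes on the $2b$ vectors

$$q_0=e_0-e_1,\qquad q_i=\sum_jH_{ij}e_j'-e_{i+1}\quad(1\le i<b),\qquad p_j=e_j'-\sum_iH_{ij}e_i\quad(1\le j\le b),$$

whose entries lie in $\{0,\pm1\}$. Call them $v_1,\dots,v_{2b}$. Since $q_i-\sum_jH_{ij}p_j=be_i-e_{i+1}$, a telescoping sum gives

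$$e_0-b^{1-b}e_b=q_0+\sum_{i=1}^{b-1}b^{-i}\Big(q_i-\sum_jH_{ij}p_j\Big). \tag{6}$$

The absolute values of the coefficients on the right sum to at most $1+\frac{b+1}{b-1}\le4$.

Let $V$ be the set of sums of at most $d$ of the $v_j$, with repetitions allowed. Define

$$M_0=\max_{v\in V}|\bar P(v)|,\qquad M_1=\max\big\{|\bar P(v+se_0)|:\ v\in V,\ Rs\in\mathbb Z,\ |s|\le1\big\}.$$

All these points lie on the grid, and $\ell(v+se_0)=s$. We bound each of $M_0,M_1$ by the other.

First fix $v\in V$ and let $g(s)=\bar P(v+se_0)$. Markov's inequality on $[-1,1]$ says $\|g'\|_\infty\le d^2\|g\|_\infty$. Hence $\|g\|_\infty\le M_1+d^2\|g\|_\infty/(2R)$, so $\|g\|_\infty\le2M_1$. The function $g$ changes sign between $-1/R$ and $1/R$, and therefore

$$M_0\le2d^2M_1/R=2^{-3d-5}M_1. \tag{7}$$

Next apply Newton's interpolation formula to $\Gamma(\xi)=\bar P(\sum_j\xi_jv_j)$:

$$\Gamma(\xi)=\sum_{|\nu|\le d}\Delta^\nu\Gamma(0)\prod_j\binom{\xi_j}{\nu_j}.$$

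Each forward difference $\Delta^\nu\Gamma(0)$ is at most $2^dM_0$ in absolute value. Moreover $|\binom{\xi_j}r|\le[t^r](1-t)^{-|\xi_j|}$. For real $\xi$ with $\sum_j|\xi_j|\le d+4$ it follows that

$$|\Gamma(\xi)|\le2^d\binom{2d+4}dM_0\le2^{3d+4}M_0.$$

By (6), this bound applies at the point $v+se_0-sb^{1-b}e_b$ for every $v,s$ in the definition of $M_1$. The line through $v+se_0$ parallel to $e_b$ contains $2Z+1$ grid points. By Lagrange interpolation, the derivative of $\bar P$ along this line is at most $C_dW$ in absolute value for $|a_b|\le Z$. Thus

$$M_1\le2^{3d+4}M_0+C_db^{1-b}W.$$

With (7), this gives $M_1\le2C_db^{1-b}W$. Finally, $\bar P(e_0)\le M_1$ is an average of $P$ over configurations with $\ell=1$, and one of them satisfies the claim. ∎

To obtain a single rule for all scales, we place blocks in sequence. For $t=1,2,\dots$, let $2^{d_t-1}$ be the largest power of two dividing $t$, and let $b_t=2^{t+1-d_t}$. Block $t$ has type $(b_t,d_t)$ and field $\ell_t$. Since $2^{d_t}\le2t$, the first $t$ blocks use $O(2^t)$ bits. Each degree $d$ recurs with period $2^d$.

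Take the largest $T$ for which the first $T$ blocks and one extra bit $x_n$ occupy $n\le\frac1{10}\log_2N$ coordinates. Define

$$\sigma^*(x)=\text{the sign of the first nonzero term of }\ \ell_1,\dots,\ell_T,x_n. \tag{8}$$

This is a linear rule, being the sign of $\sum_t\eta^t\ell_t+\eta^{T+1}x_n$ for small $\eta>0$. We write $x=(u,y)$, where $u$ consists of the $n$ relevant bits.

The next lemma says that a student makes errors if it fluctuates with the irrelevant bits $y$, even when the fluctuations are much smaller than the student itself.

**Lemma 2.** *Fix $d\ge1$, and let $N$ be large, $\tau>0$ and $16\le Q\le N^d$. Let $g$ be the part of degree at most $d$ of a function $f$ on the cube. Suppose that*

$$\operatorname{Var}f\le Q\tau^2,\qquad\mathbb E(f-g)^2\le N^{-1/5}\tau^2,\qquad\operatorname{Var}_yg(u,y)\ge\tau^2\ \text{ for all }u. \tag{9}$$

*Then $f$ has error at least $e^{-C_d\psi(Q)}$ on $\sigma^*$.*

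*Proof.* Put $P(u)=\mathbb E_yg(u,y)$ and $\beta=3^{-d}/4$. Fix $u$, and let $S=-\sigma^*(u)(g(u,y)-P(u))$. This variable has mean zero and standard deviation $s\ge\tau$, and hypercontractivity gives $\mathbb ES^4\le9^ds^4$. By Hölder's inequality $\mathbb E|S|\ge3^{-d}s$, so $\mathbb ES_+\ge2\beta s$. The Paley–Zygmund inequality then gives $\Pr_y[S\ge\beta\tau]\ge\beta^2$.

Since $2^n\le N^{1/10}$, we also have $\mathbb E_y(f-g)^2\le N^{-1/10}\tau^2$. Hence $|f-g|<\beta\tau/2$ except with probability at most $\beta^2/2$. Call $u$ *bad* if $\sigma^*(u)P(u)\le\beta\tau/2$. At a bad $u$, the sign of $f$ is wrong with probability at least $\beta^2/2$ over $y$.

It remains to count bad configurations. Take a block $t$ with $d_t=d$. Write $u=(u',u'')$, where $u'$ consists of the $n'\le C_db_t$ bits of the first $t$ blocks. We have $\operatorname{Var}P\le Q\tau^2$. So for at least half of all $u''$, the mean of $(P-\mathbb EP)^2$ over $u'$ is at most $2Q\tau^2$, and then

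$$|P-\mathbb EP|\le(2^{n'+1}Q)^{1/2}\tau\quad\text{for all }u'.$$

For each such $u''$, set the earlier blocks to a configuration with $\ell_1=\dots=\ell_{t-1}=0$, and apply Lemma 1 to block $t$. This yields a bad $u$, provided that

$$2C_d\,b_t^{1-b_t}(2^{n'+1}Q)^{1/2}\le\beta/2.$$

Because $n'\le C_db_t$ and $\psi(Q)\ln\psi(Q)\ge\frac12\ln Q$, the condition holds once $b_t\ge C_d'\psi(Q)$. Successive blocks of degree $d$ have sizes $b_t$ in a fixed ratio, so we can choose such a $t$ with $n'\le C_d''\psi(Q)$. This is $o(\ln N)$, so $t\le T$. The error is at least $2^{-n'-2}\beta^2$. ∎

We next show that no kernel expansion can avoid these fluctuations. The high order features of the examples are nearly orthogonal, so their contributions cannot cancel.

*Proof of Theorem 2.* Put $J=z+A$ and $d=4J$. Form the matrices $G_j$ from the $N-n$ coordinates $y$ alone. By (4), it is likely that $G_j\succeq I/2$ for all $z\le j\le2J$. The rest of the proof is deterministic.

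Constant functions have error at least $1/2$, so we may normalize $\sum_{\mu\ge1}\omega_\mu^2=1$. Then $\|f-\omega_0\|_K^2\le\operatorname{tr}\mathbf K=m$. If $g$ is the part of $f$ of degree at most $d$, (3) gives

$$\operatorname{Var}f\le N^L,\qquad\mathbb E(f-g)^2\le CN^{L-d-1}\le CN^{-3J-1}. \tag{10}$$

Let $j$ maximize $N^{j/4}\Lambda_j$ over $z\le j\le2J$. Since $\Lambda_z\ge N^{-J}$, we have $\Lambda_j\ge N^{-3J/2}$. Furthermore $\Lambda_i\le N^{-1/4}\Lambda_j$ for every $i>j$. This follows from maximality if $i\le2J$, and from (3) otherwise.

Fix $u$, and let $\rho$ be a set of $j$ coordinates of $y$. The coefficient of $\chi_\rho(y)$ in $f(u,y)$ is $\sum_\mu\omega_\mu\kappa_\mu\chi_\rho(y^\mu)$, where

$$\kappa_\mu=\sum_{\rho'\subseteq\{1,\dots,n\}}\Lambda_{j+|\rho'|}\chi_{\rho'}(u)\chi_{\rho'}(u^\mu)\ge\Lambda_j(1-2^nN^{-1/4})\ge\Lambda_j/2.$$

Summing the squared coefficients over $\rho$ and using $G_j\succeq I/2$, we find

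$$\operatorname{Var}_yf(u,y)\ge\frac12\binom{N-n}j\sum_\mu\omega_\mu^2\kappa_\mu^2\ge N^{-3J}.$$

By (10), $\mathbb E_y(f-g)^2\le C2^nN^{-3J-1}$, which is negligible in comparison. Hence (9) holds with $\tau^2=N^{-3J}/4$ and $Q=N^d$, and Lemma 2 applies. ∎

On the scale $m=O(N)$ the high order noise is too weak for our purpose. There the relevant noise comes from the linear weights on the irrelevant inputs, and we bound it from below using the optimality conditions of the SVM.

*Proof of Theorem 1(b).* If $\alpha\ge N^{1/5}$, then $\psi(N)\le5\psi(\alpha)$ and Theorem 2 applies. Let $\alpha<N^{1/5}$. Following [2,14], write

$$\mathbf K=\Lambda_0\mathbf 1\mathbf 1^T+\Lambda_1XX^T+\lambda I+E,\qquad\lambda=\sum_{j\ge2}\binom Nj\Lambda_j\in[k_z/2,1],$$

where $E$ has zero diagonal. The contribution of order two to $E$ is controlled by (4) with $L=6/5$. The remaining contribution has expected squared Frobenius norm at most $m^2\sum_{|\rho|\ge3}\Lambda_{|\rho|}^2\le Cm^2N^{-3}$. Thus $\mathbb E\|E\|\le CN^{-3/10}$.

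Let $Y$ be the matrix with rows $y^\mu$. Let $\mathcal U\subseteq\mathbb R^m$ be the space of vectors whose $\mu$-th entry is a function of $u^\mu$. It has dimension at most $2^n$ and is independent of $Y$. If the columns of $O$ form an orthonormal basis of $\mathcal U$, then $O^TYY^TO/(N-n)$ has mean $I$, and each entry has variance at most $3/(N-n)$. Its expected squared Frobenius distance from $I$ is therefore $O(N^{-4/5})$. So it is likely that

$$\|E\|\le N^{-1/5},\qquad\|Y\|\le\|X\|\le C\sqrt m,\qquad|Y^T\phi|\ge\tfrac12\sqrt N|\phi|\ \text{ for all }\phi\in\mathcal U. \tag{11}$$

Let $\omega=(\sigma_\mu\alpha_\mu)_\mu$, which is nonzero. The part of the SVM of degree at most one is $g=w_0+w'\cdot u+w''\cdot y$, with $(w',w'')=\Lambda_1X^T\omega$. The optimality conditions give an exact form of Eq. (8) of [2]:

$$\lambda\omega_\mu=\sigma_\mu\Big(1-\sigma_\mu\big[w_0+w'\cdot u^\mu+(Yw'')_\mu+(E\omega)_\mu\big]\Big)_+. \tag{12}$$

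Without the last two terms in the bracket, the right side would belong to $\mathcal U$. Hence the distance $r$ from $\omega$ to $\mathcal U$ satisfies

$$r\le C\big(\sqrt m\,|w''|+N^{-1/5}|\omega|\big).$$

By (3) and (11),

$$\frac N{k_1}|w''|\ge|Y^T\omega|\ge\tfrac12\sqrt N|\omega|-C\sqrt m\,r\ge\tfrac14\sqrt N|\omega|-Cm|w''|.$$

The last step uses $\sqrt\alpha\,N^{-1/5}\to0$. Therefore $\tau=|w''|$ obeys $\tau^2\ge c|\omega|^2/(\alpha^2N)$, and $\operatorname{Var}_yg=\tau^2$ for every $u$.

The remainder satisfies $\|f-g\|_K^2=\omega^T(\lambda I+E)\omega\le2|\omega|^2$. By (3) and (11),

$$\mathbb E(f-g)^2\le\frac{C|\omega|^2}{N^2}\le CN^{-3/5}\tau^2,\qquad\operatorname{Var}f\le\frac{Cm|\omega|^2}{N^2}\le C\alpha^3\tau^2.$$

Lemma 2 with $d=1$ and $Q=C\alpha^3$ completes the proof. ∎

We turn to the converse, that no linear rule is worse than $\sigma^*$. Equation (12) shows that the nonlinear part of the kernel acts as a quadratic penalty on margin violations. This suggests studying

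$$F(a)=\min_{w\in\mathbb R^N}\Big\{\mathbb E_x\big(1-\sigma(x)\,w\cdot x\big)_+^2+\frac{|w|^2}a\Big\}. \tag{13}$$

A general teacher has no bounded density of fields. Instead, we use the fact that a long vector with many small fields has a multiple close to the integer lattice. The tools come from Littlewood–Offord theory [15], and related rounding arguments appear in [16].

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $r\ge2$ be an integer and $0<\eta\le1/4$. If $\Pr_x[|w\cdot x|\le1]\ge2^{-r}$ and $|w|\ge(r/\eta)^{C_0r}$, then $\operatorname{dist}(\theta w,\mathbb Z^N)\le\eta$ for some $\theta\in[1/|w|,1/4]$.*

*Proof.* Write $D(\theta)=\operatorname{dist}(\theta w,\mathbb Z^N)$, and let $\theta,\theta'$ be independent and uniform on $[0,1/4]$. For $|v|\le1$ we have $|\mathbb E_\theta e^{i\pi\theta v}|^2\ge1/2$. Averaging over $v=w\cdot x$ gives

$$2^{-r-1}\le\mathbb E\prod_i\cos\big(\pi(\theta-\theta')w_i\big)\le\mathbb E\,e^{-D(\theta-\theta')^2}.$$

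The density of $|\theta-\theta'|$ is at most 8, and $e^{-r^2}\le2^{-r-2}$. So the set $\Theta=\{\theta\in[0,1/4]:D(\theta)\le r\}$ has measure at least $2^{-r-5}$.

Let $S$ be a maximal set of coordinates such that $|\sum_{j\in S}\varepsilon_jw_j|>1$ for every nonzero $\varepsilon\in\{0,\pm1\}^S$. Once the other bits are fixed, at most one configuration of $S$ gives $|w\cdot x|\le1$. Thus $|S|\le r$. By maximality, $w=Mw_S+e$, where $M$ has entries in $\{0,\pm1\}$ and $\|e\|_\infty\le1$.

Partition $\Theta$ according to the cube of side $1/(4r)$ that contains the fractional part of $\theta w_S$. Take a class of largest measure and a point $\theta_0$ in it. For $\theta$ in this class, $(\theta-\theta_0)w_S$ is congruent modulo integers to a vector $\phi(\theta)$ with $\|\phi(\theta)\|_\infty\le1/(4r)$. Then $(\theta-\theta_0)w$ is congruent to

$$\zeta(\theta)=M\phi(\theta)+(\theta-\theta_0)e.$$

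Since $\|\zeta(\theta)\|_\infty\le1/2$, we have $|\zeta(\theta)|=D(\theta-\theta_0)\le2r$.

All the vectors $\zeta(\theta)$ lie in one subspace of dimension at most $r+1$. They can therefore be covered by $(1+8r/\eta)^{r+1}$ balls of diameter $\eta$. The preimage of one ball has measure at least

$$2^{-r-5}(4r)^{-r}(1+8r/\eta)^{-r-1},$$

which exceeds $1/|w|$ if $C_0$ is large. This preimage contains two points at distance at least $1/|w|$, and their difference is the required $\theta$. ∎

The resulting bound on $F$ is a counterpart of the robust Chow theorem of [9], with $\psi(a)$ in place of the exponent $(\ln a)^{1/3}$ obtained there.

**Lemma 4.** *For every $N$, every linear rule and every $a\ge16$, $F(a)\le Ce^{-c\psi(a)}$, with absolute constants.*

*Proof.* Let $w=w_a$ be the minimizer in (13), and put $v=\sigma(x)\,w\cdot x$. Comparison with zero gives $F(a)\le1$ and $|w|^2\le a$. Stationarity under rescaling of $w$ gives $\mathbb E[v(1-v)_+]=|w|^2/a\ge0$. Therefore

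$$F(a)=\mathbb E(1-v)_+\le\mathbb E\big[(1+v)(1-v)_+\big]\le\Pr[|w\cdot x|\le1]. \tag{14}$$

We claim that, for an absolute constant $C_1$ and every integer $r\ge2$,

$$F(a)\ge2^{-r}\quad\Longrightarrow\quad|w_a|\le(r\ln a)^{C_1r}. \tag{15}$$

Suppose not. By (14), Lemma 3 applies with $\eta=1/(8\ln a)$. It gives $\theta w=p+e$ with $p\in\mathbb Z^N$ and $|e|\le\eta$. Halve the integer part and set

$$\tilde w=\frac{p/2+e}\theta=\frac w2+\frac e{2\theta}.$$

Since $1/\theta\le|w|$, we have $|\tilde w|\le\frac23|w|$.

Consider an input with $|e\cdot x|\le1/4$. If $p\cdot x=0$, its field is unchanged. Otherwise $|p\cdot x|\ge1$, the two fields have the same sign, and $1\le|\tilde w\cdot x|\le|w\cdot x|$. In neither case does the loss in (13) increase.

By Hoeffding's inequality, the other inputs have probability at most $2e^{-2\ln^2a}\le2a^{-5}$. Since $\mathbb E(1+|\tilde w\cdot x|)^4\le Ca^2$, the Cauchy–Schwarz inequality bounds their contribution to the loss by $C/a$. The penalty decreases by at least $5|w|^2/(9a)$. Minimality thus forces $|w|\le C$, a contradiction when $C_1$ is large. This proves (15).

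For any $a'$, using $w_{a'}$ as a trial vector gives

$$F(a'/2)\le F(a')+|w_{a'}|^2/a'\le2F(a').$$

Also $F(a')\to0$ as $a'\to\infty$, because the rule is linear. Follow the sequence $a,2a,4a,\dots$ until $F$ first drops below $2^{-r}$. Use the second inequality at the last step, and the first together with (15) at all earlier steps. This yields

$$F(a)\le2^{1-r}+\sum_{i\ge1}\frac{\big(r\ln(2^ia)\big)^{2C_1r}}{2^ia}.$$

Choose $r=\lfloor\psi(a)/(8C_1)\rfloor$. If $r<2$, the bound $F\le1$ suffices. Otherwise $(r\ln a')^{2C_1r}\le\sqrt{a'}$ for all $a'\ge a$, and so $F(a)\le2^{1-r}+3a^{-1/2}$. ∎

*Proof of Theorem 1(a).* We use the leave-one-out argument [1]. Draw $m+1$ examples, and suppose that the SVM trained without example $\mu$ misclassifies it. Adding that example with multiplier 1 raises the dual objective by at least $1/2$. Setting $\alpha_\mu$ to zero in the full solution lowers the objective by exactly $\alpha_\mu^2/2$. Hence $\alpha_\mu\ge1$. The number of such examples is therefore at most $\sum_\mu\alpha_\mu=\|f\|_K^2$, and its expectation equals $(m+1)\,\mathbb E\epsilon_g$.

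By (3) and (4), it is likely that $\mathbf K\succeq(k_z/4)I$. Let $w$ minimize (13) at $a=\alpha$, and put $\xi_\mu=(1-\sigma_\mu w\cdot x^\mu)_+$. Add to $w\cdot x$ the kernel interpolant of the values $\sigma_\mu\xi_\mu$. The sum satisfies all the constraints, so on the likely event

$$\|f\|_K^2\le\frac{2N|w|^2}{k_1}+\frac8{k_z}\sum_\mu\xi_\mu^2.$$

Taking expectations gives

$$\mathbb E\,\epsilon_g\le CF(\alpha)+N^{-c}. \tag{16}$$

Lemma 4 and $\alpha\le N^L$ finish the proof. ∎

Lemma 4 also shows that the condition $k_z\ge N^{-A}$ in Theorem 2 cannot be relaxed. Take $k(t)=k_1t+k_2t^2$, with $k_2>0$ smaller than every inverse power of $N$, and let $m\ge CN$. Given a linear rule, let $w$ minimize (13) and put $\omega=(N/k_1)X(X^TX)^{-1}w$ and $\omega_0=0$. The linear part of (2) is then $w\cdot x$. It is likely that the quadratic part is everywhere at most $k_2\sum_\mu|\omega_\mu|\le Ck_2N\sqrt a$ in absolute value. Choose $a$ so that this bound equals $1/2$. The error is then at most $4F(a)$, and $\psi(a)/\psi(N)\to\infty$. Thus a quadratic machine with $CN\le m\le N^{2-\delta}$ can escape Theorem 2 if its nonlinearity is superpolynomially small, and cannot if it is polynomially small.

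Our results do not contradict the exponent $2/3$ found in [2] for teachers with weights of equal size. They show that it cannot be extended to all linear rules, even with a smaller exponent. The rule $\sigma^*$ is atypical, and our constants make $N_0$ very large. We have not determined the constant in front of $\psi(\alpha)$.
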